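# Block-Coded Weights Approach the Optimal Perceptron Capacity on Gaussian Patterns in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging over rotations bounds the capacity of any set of $2^{RN}$ perceptron weight vectors by the load at which the Gardner entropy equals $-R\ln2$. I show that, for Gaussian patterns and any margin $\kappa\ge0$, every smaller load is reached by a randomized polynomial time algorithm. The weights are grouped into blocks, and each block is an entry of one fixed finite table. The block length is large, but independent of $N$. At one bit per weight and zero margin the threshold is numerically $0.847$, above the capacity $0.833$ of binary weights.

The underlying result holds for arbitrary targets. One table, in a random orientation, comes close to any closed set whose Gaussian measure is large enough for its rate. If the set is convex, the approximating weights can be found with few projections onto it. For two layer threshold networks of fixed width on Gaussian patterns, tables therefore match the training error of any discrete weight set, up to arbitrarily small losses in error and rate. No efficient algorithm is claimed in that case.

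## Preface

This article starts from the section "Discrete weight vectors" of Urbanczik's thesis [1], which uses the spherical Gardner volume to bound the capacity of an arbitrary finite weight set. The bound takes no account of whether the set has any structure, or whether it can be searched. We shall see that for the perceptron both properties can be had at an arbitrarily small price.

# 1 Introduction

A training set $\mathbb D$ consists of $P=\lfloor\alpha N\rfloor$ inputs $\xi^\mu\in\mathbb R^N$ with i.i.d. $\mathcal N(0,1)$ components, and of independent random labels $\tau^\mu=\pm1$. A weight vector $J$ *stores* $\mathbb D$ with margin $\kappa\ge0$ if $\tau^\mu J^\top\xi^\mu>\kappa|J|$ for all $\mu$. Let $V_\kappa(\mathbb D)$ be the fraction of the unit sphere which does so.

Write $z$ for a standard Gaussian, $H(x)=\Pr(z>x)$, and angle brackets for averages. Gardner's formula [2], proved in [3] and [4, Ch. 8], states that for $\alpha<\alpha_G(\kappa)=1/\langle(\kappa+z)_+^2\rangle$ the quantity $N^{-1}\ln V_\kappa(\mathbb D)$ converges in probability to

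$$
s(\alpha,\kappa)=\min_{0\le q<1}\left\{\frac{q}{2(1-q)}+\frac12\ln(1-q)+\alpha\Big\langle\ln H\Big(\frac{\kappa+\sqrt q\,z}{\sqrt{1-q}}\Big)\Big\rangle\right\}.\tag{1}
$$

This function is continuous, and it decreases strictly in $\alpha$ from $0$ to $-\infty$ (see the appendix). So for $R>0$ we can define $\alpha_R(\kappa)$ by

$$
s(\alpha_R(\kappa),\kappa)=-R\ln2 .
$$

A *table* of block length $d$ and rate $R$ is a set $\mathcal C\subset\mathbb Q^d$ with at most $2^{Rd}$ entries. It defines the weight set $\mathcal C^{N/d}$, which needs $R$ bits per weight. Binary weights are the case $d=R=1$. For a layer of $K$ units, a table of rate $R$ is a set $\mathcal C\subset\mathbb Q^{d\times K}$ with at most $2^{RdK}$ entries.

Throughout, $N\to\infty$ through multiples of the block length with all other parameters fixed, and "w.h.p." means with probability tending to one. Algorithms are randomized and work with real numbers. Matrices carry the Euclidean norm $|\cdot|$, and $\gamma$ is the standard Gaussian measure.

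**Theorem 1.** *Let $R>0$ and $\kappa\ge0$.*

*(a) If $\alpha>\alpha_R(\kappa)$ and $\mathbb L_N\subset\mathbb R^N$ are any fixed sets with at most $2^{RN}$ elements, then w.h.p. no element of $\mathbb L_N$ stores $\mathbb D$ with margin $\kappa$.*

*(b) If $\alpha<\alpha_R(\kappa)$, there are a table $\mathcal C$ of rate $R$, depending only on $R,\kappa,\alpha$, and a polynomial time algorithm which w.h.p. finds a $J\in\mathcal C^{N/d}$ storing $\mathbb D$ with margin $\kappa$.*

Part (a) is the bound of [1]. For binary weights it goes back to Krauth and Mézard [5], and a rigorous proof is in [6]. It is easily seen to be attained by $2^{RN}$ independent random vectors, but such a set can neither be written down nor searched efficiently. The new statement is part (b).

Numerically $\alpha_1(0)\approx0.847$. Binary weights have the smaller capacity $0.833$ [5, 7, 8, 9]. The known efficient algorithms for them stop short even of that value [10, 11, 12], and for obstructions to Lipschitz algorithms see [13]. So both shortfalls of the binary perceptron are due to the choice of weight set, and neither is forced by the budget of one bit per weight.

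Part (b) follows from a result which needs neither random patterns nor a perceptron.

**Theorem 2.** *Let $K\ge1$, $R>\varepsilon>0$ and $\alpha>0$. There is a table $\mathcal C\subset\mathbb Q^{d\times K}$ of rate $R$ with the following property. Let $A\subset\mathbb R^{N\times K}$ be any closed set with*

$$
\gamma(A)\ge2^{-(R-\varepsilon)NK}.
$$

*Let $\xi^1,\dots,\xi^P$ be any $P\le\alpha N$ unit vectors in $\mathbb R^N$, and let $O$ be a uniformly random orthogonal $N\times N$ matrix. Then the following hold w.h.p., uniformly in $A$ and the $\xi^\mu$.*

*(a) There are $J\in O\,\mathcal C^{N/d}$ and $x\in A$ such that*

$$
|J-x|\le\varepsilon\sqrt N\quad\text{and}\quad|(J_k-x_k)^\top\xi^\mu|\le\varepsilon\ \text{ for all columns }k\text{ and all }\mu .
$$

*(b) If $A$ is convex, an algorithm finds such a $J$ with polynomially many operations and $O(\ln N)$ projections onto $A$. The projections need only be accurate to $1/N$.*

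Chapter 2 proves Theorem 2. Chapter 3 deduces Theorem 1 and examines the equidistant weight values for which [1] expected the bound to become tight. Chapter 4 turns to multilayer networks.

Several ideas come from elsewhere. Building a codeword greedily as a sum of Gaussian dictionary entries is the encoder for sparse regression codes [14], which is optimal for squared error. Paying for a sample with its relative entropy is the principle of minimal random coding [15]. Splitting that cost over Gaussian increments, or over the steps of a diffusion, is done in [16, 17, 18], with random dictionaries shared by encoder and decoder. Random rotations and additive block tables are used in practice to compress networks [19, 20]. For quadratic losses, [21] shows nonconstructively that one codebook can serve all input covariances. To my knowledge, none of these works obtains a fixed finite table with the optimal rate for general targets, or an efficient encoder with that rate for hard constraints.

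# 2 Discrete weights from a diffusion

A Brownian motion can be pushed into a set of measure $e^{-rN}$ by a drift of energy $rN$. Picking the best of $M$ Gaussian vectors produces a shift of energy $\ln M$. So energy can be exchanged for description length without loss, and our task is to do this with a table that does not depend on the target.

Let $B$ be a standard Brownian motion in $\mathbb R^{N\times K}$ on the time interval $[0,1]$. A *control* $u_t$ is a nonanticipating function of $B$ and of auxiliary random numbers $\omega$ independent of $B$. Its *energy* and its *end point* are

$$
\frac12\int_0^1|u_t|^2dt\qquad\text{and}\qquad X=B_1+\int_0^1u_t\,dt .
$$

## 2.1 Following a control with a table

**Lemma 3.** *Let $0<r_0<r$ and $\delta>0$. There are a set $\mathcal C_1\subset\mathbb Q^{d_1\times K}$ with at most $e^{rd_1}$ elements and an encoder with the following property. Take any control whose energy never exceeds $r_0N$, and a uniformly random orthogonal $O$. The encoder generates a Brownian motion, runs the control once along it, and returns $c\in\mathcal C_1^{N/d_1}$ such that*

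$$
|Oc-X|\le\delta\sqrt N
$$

*w.h.p., uniformly in the control. Apart from running the control, it takes polynomial time.*

*Proof.* **Dictionaries.** Choose a square number $T\ge18r_0/\delta^2$ and put $h=1/T$. Let $d_0$ be a large integer and $M=\lfloor e^{r_0d_0}\rfloor$. A *dictionary* is an array $a=(a_{j,i})$ of $d_0\times K$ matrices, where $0\le j<T$ and $1\le i\le M$. Its set of words is

$$
\Sigma(a)=\Big\{\sqrt h\sum_ja_{j,i_j}\ :\ \prod_ji_j\le M\Big\}.
$$

Summing over all indices but the last shows that there are at most $M(1+\ln M)^{T-1}$ words. For large $d_0$ this is at most $e^{rd_0}$.

**Encoding with Gaussian dictionaries.** Cut the rows into $N/d_0$ blocks. For the moment, give each block $b$ its own dictionary $a^b$ with i.i.d. standard Gaussian entries. Let $Q$ be a uniformly random orthogonal matrix independent of the dictionaries. For $y\in\mathbb R^{N\times K}$ write $y^b$ for the $b$-th block of $Q^\top y$.

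The encoder works in rounds $j=0,\dots,T-1$. At the start of round $j$ it has generated $B$ up to time $jh$. So it knows the drift of the preceding interval,

$$
m_j=\int_{(j-1)h}^{jh}u_t\,dt\qquad(m_0=0).
$$

It sets

$$
\lambda_j=|m_j|\sqrt{d_0/N},\qquad M_j=\big\lfloor e^{\lambda_j^2/2h}\big\rfloor .
$$

By Cauchy–Schwarz, $\sum_j|m_j|^2/2h\le r_0N$. Hence $\prod_jM_j\le M$.

In block $b$, let $\hat m^b=m_j^b/|m_j^b|$, or a fixed unit vector if $m_j^b=0$. The encoder picks the index $i\le M_j$ for which the scalar product of $a^b_{j,i}$ with $\hat m^b$ is largest. Call this scalar product $\zeta^b$. The encoder draws a fresh standard Gaussian $\tilde\zeta^b$ and defines $Z_j\in\mathbb R^{N\times K}$ by

$$
Z_j^b=a^b_{j,i}+(\tilde\zeta^b-\zeta^b)\,\hat m^b .
$$

The choice of $i$ does not depend on the components orthogonal to $\hat m^b$. So $Z_j$ is exactly standard Gaussian, given $Q$, $\omega$ and all earlier rounds.

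The encoder continues $B$ to time $(j+1)h$ with the increment $\sqrt hZ_j$ and a fresh Brownian bridge. Thus $B$ is a Brownian motion independent of $(Q,\omega)$. In particular every $m_j$ is independent of $Q$.

**The error.** The chosen entry satisfies $\sqrt h\,a^b_{j,i}=\sqrt hZ_j^b+m_j^b+\rho_j^b$, where

$$
|\rho_j^b|\le\sqrt h\,\big|\zeta^b-\tilde\zeta^b-\lambda_j/\sqrt h\big|+\big|\lambda_j-|m_j^b|\big| .\tag{2}
$$

Let $y$ be the matrix whose blocks $y^b$ are the resulting words. Summing over the rounds gives

$$
y=X-\int_{1-h}^1u_t\,dt+\sum_j\rho_j .\tag{3}
$$

The integral has norm at most $\sqrt{2r_0hN}\le\delta\sqrt N/3$.

Consider the first term of (2). The maximum of $\lfloor e^{x^2/2}\rfloor$ standard Gaussians has mean $x+O(1)$ and bounded central moments, uniformly in $x\ge0$. Given the earlier rounds, the blocks are independent. So by Chebyshev's inequality, w.h.p. the squares of the first terms sum over $b$ to at most $C_0hN/d_0$, with $C_0$ an absolute constant.

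For the second term, let $v$ be uniform on the unit sphere of $\mathbb R^N$. The squared length of a block of $v$ has mean $d_0/N$ and variance at most $2d_0/N^2$. Hence

$$
\Psi(v)^2=\sum_b\big(|v^b|-\sqrt{d_0/N}\big)^2
$$

has mean at most $2/d_0$. Since $\Psi$ is 1-Lipschitz, concentration on the sphere gives $\Psi^2\le4/d_0$ w.h.p. Apply this to each column of $Q^\top m_j$ and use the triangle inequality in $\mathbb R^K$. Then w.h.p.

$$
\sum_b\big(\lambda_j-|m_j^b|\big)^2\le4|m_j|^2/d_0\le8r_0hN/d_0 .
$$

Altogether $\sum_j|\rho_j|\le(\sqrt{C_0}+\sqrt{8r_0})\sqrt{TN/d_0}$. For large $d_0$ this is at most $\delta\sqrt N/3$, and (3) gives $|y-X|\le2\delta\sqrt N/3$.

**One table for all blocks.** Dictionaries are points of a Euclidean space whose dimension does not depend on $N$. Fix rational dictionaries $\bar a^1,\dots,\bar a^D$ whose empirical measure is within quadratic Wasserstein distance $\delta/6$ of the standard Gaussian measure on this space. Put

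$$
d_1=Dd_0,\qquad\mathcal C_1=\Sigma(\bar a^1)\times\dots\times\Sigma(\bar a^D),
$$

and continue the sequence $\bar a^b$ periodically.

The encoder draws the Gaussian dictionaries $a^b$ privately. W.h.p. their empirical measure is also within $\delta/6$ of the Gaussian one. Solving an assignment problem then yields a permutation $\pi$ of the blocks with

$$
\sum_b|a^b-\bar a^{\pi(b)}|^2\le\delta^2N/(9d_0).
$$

Let $\Pi$ be the matrix which moves block $b$ to position $\pi(b)$, and set $Q=O\Pi$. As $\Pi$ depends only on the dictionaries, $Q$ is uniform and independent of them. So the analysis above applies.

Finally the encoder reads off the indices chosen for $a^b$ in the dictionary $\bar a^{\pi(b)}$. This gives $c\in\mathcal C_1^{N/d_1}$. By Cauchy–Schwarz and $hT=1$,

$$
|Oc-y|^2\le\sum_b|a^b-\bar a^{\pi(b)}|^2\le\delta^2N/9 .\qquad\square
$$

The drift is always applied one round late. For this reason no regularity of the control was needed.

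## 2.2 Steering into a set

The right control is Föllmer's drift, see [22]. For convex losses we also have to compute it.

**Lemma 4.** *Let $0<r_1<r_0$, and let $U\ge0$ be a function on $\mathbb R^{N\times K}$ with $\langle e^{-U(B_1)}\rangle\ge e^{-r_1N}$. Assume that either*

*(i) $U$ is Lipschitz, or*

*(ii) $U$ is convex and $\nabla U$ is $\beta$-Lipschitz, with $\beta$ independent of $N$.*

*Then there is a control whose energy never exceeds $r_0N$ and for which $U(X)\le r_0N$ w.h.p., uniformly in $U$. In case (ii) it is piecewise constant. It can then be run in polynomial time with $O(\ln N)$ evaluations of $\nabla U$, each accurate to $\beta/N$.*

*Proof.* Set $\phi(t,x)=\ln\langle e^{-U(x+B_{1-t})}\rangle$ and $v=\nabla\phi$. For $t<1$ the function $\phi$ is smooth, and

$$
\partial_t\phi+\tfrac12\Delta\phi+\tfrac12|v|^2=0 .
$$

In case (i), $v$ is bounded. In case (ii), $\phi$ is concave by Prékopa's theorem. Moreover $\phi+\beta|x|^2/2$ is convex, being the logarithm of an average of log-convex functions. So $v$ is $\beta$-Lipschitz in $x$.

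In both cases the equation $dY_t=v(t,Y_t)dt+dB_t$ with $Y_0=0$ has a strong solution. Write $v_t=v(t,Y_t)$. Itô's formula for $\phi(t,Y_t)$ gives

$$
\frac12\int_0^1|v_t|^2dt+U(Y_1)=-\phi(0,0)-\int_0^1v_t\cdot dB_t .\tag{4}
$$

Here $-\phi(0,0)\le r_1N$. Averaging (4) shows that $\int\langle|v_t|^2\rangle dt\le2r_1N$, and this integral is the variance of the last term. Hence w.h.p. the left side of (4) is at most $r_1N+N^{3/4}$.

In case (i) we use the control $v_t$, switched off if its energy reaches $r_0N$. W.h.p. this does not happen, and we are done.

In case (ii), constants $C$ may depend on $\beta$ and $K$. Itô's formula gives $dv_t=\nabla^2\phi\,dB_t$. So $v_t$ is a martingale, and

$$
\langle|v_t-v_{t'}|^2\rangle\le\beta^2NK|t-t'| .\tag{5}
$$

To estimate $v(t,x)$, let $\nu$ be the law with density proportional to $\exp(-|w|^2/2-U(x+\sqrt{1-t}\,w))$. Then

$$
v(t,x)=-\big\langle\nabla U(x+\sqrt{1-t}\,w)\big\rangle_\nu,\qquad\langle w\rangle_\nu=\sqrt{1-t}\;v(t,x).
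$$

By the Brascamp–Lieb inequality the covariance of $\nu$ is at most the identity. So the Wasserstein distance $W_2$ from the point $0$ to $\nu$ is at most $(|v(t,x)|^2+NK)^{1/2}$.

We use the following bound [23, Thm. 1]. Suppose a potential on $\mathbb R^p$ is 1-strongly convex with $L$-Lipschitz gradient. After $i$ steps of size $\eta\le2/(1+L)$, the unadjusted Langevin algorithm has $W_2$ error at most

$$
(1-\eta)^iW_2(\text{start},\text{target})+2L\sqrt{\eta p}.
$$

Put $n=\lceil(\ln N)^{1/4}\rceil$. Run $n$ independent chains for $\nu$ from the origin, each for $n^2$ steps of size $1/n$. Average $-\nabla U(x+\sqrt{1-t}\,w)$ over their final states. Adding bias and variance, the estimate $\tilde v$ satisfies

$$
\langle|\tilde v-v(t,x)|^2\rangle\le\frac Cn\big(N+|v(t,x)|^2\big).\tag{6}
$$

Each Langevin step is a contraction. So the permitted errors in the gradients change $\tilde v$ by $o(1)$ and do not affect (6).

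On each interval $[i/n,(i+1)/n)$ let $u_t$ be a fresh estimate of $v(i/n,\tilde Y_{i/n})$, where $\tilde Y_t=B_t+\int_0^tu$. In total this takes $O(n^4)=O(\ln N)$ gradients. Put

$$
\mathcal E(t)=\int_0^t\langle|u_{t'}-v_{t'}|^2\rangle dt' .
$$

Then $\langle|\tilde Y_{i/n}-Y_{i/n}|^2\rangle\le\mathcal E(t)$ for $t\ge i/n$. Combine (5), (6), the Lipschitz bound on $v$, and the fact that $\langle|v_t|^2\rangle$ is nondecreasing. This yields

$$
\mathcal E'(t)\le C\,\mathcal E(t)+\frac Cn\big(N+\langle|v_t|^2\rangle\big).
$$

By Gronwall's inequality, $\mathcal E(1)=O(N/n)=o(N)$.

So, in probability, the square roots of the energies of $u$ and $v$ differ by $o(\sqrt N)$, and so do their end points. Also $\sqrt U$ is $\sqrt{\beta/2}$-Lipschitz, because $|\nabla U|^2\le2\beta U$. The claim follows from (4), again switching the control off at energy $r_0N$. $\square$

## 2.3 Correcting the fields

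A small Euclidean error can still change a few of the fields $J^\top\xi^\mu$ by a lot. We remove these errors with one extra bit on a small fraction of the weights. A linear program followed by discrepancy rounding has been used for the binary perceptron in [11].

**Lemma 5.** *Let $\alpha\ge1$ and $\theta>0$. For every sufficiently large integer $\ell$ there is a $\delta>0$ with the following property. Let $\xi^1,\dots,\xi^P$ be unit vectors, where $P=\lfloor\alpha N\rfloor$. Let $W$ consist of $m=N/\ell$ columns of a uniformly random orthogonal matrix. W.h.p., uniformly in the $\xi^\mu$, the matrix $W$ is such that for every $\Delta\in\mathbb R^N$ with $|\Delta|\le\delta\sqrt N$ there is a $\sigma\in\{-1,1\}^m$ with*

$$
|(W\sigma-\Delta)^\top\xi^\mu|\le\theta\quad\text{for all }\mu .
$$

*For such a $W$, a polynomial time algorithm finds $\sigma$ w.h.p.*

*Proof.* **A fractional solution.** Let $\mathcal Z$ be the convex hull of the vectors $\pm\xi^\mu$. By the minimax theorem,

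$$
\min_{y\in[-1,1]^m}\max_\mu|(\Delta-Wy)^\top\xi^\mu|=\max_{\zeta\in\mathcal Z}\big(\zeta^\top\Delta-\|W^\top\zeta\|_1\big).\tag{7}
$$

We show that this is at most $\theta/3$. Put $t=3\delta\sqrt N/\theta$. Points with $|\zeta|\le1/t$ contribute at most $\theta/3$. For all other points, $\zeta/|\zeta|$ lies in

$$
\Lambda=\{\lambda\in t\mathcal Z:|\lambda|=1\}.
$$

So it suffices to prove that $\|W^\top\lambda\|_1\ge\delta\sqrt N$ on $\Lambda$.

First we bound the width $w=\langle\sup_\Lambda g^\top\lambda\rangle$, where $g$ is standard Gaussian, by Maurey's sampling argument as in [24]. Let $p=\lceil t^2\rceil$. Each $\lambda\in\Lambda$ is the mean of a random vector $\hat\lambda$, equal to $t/p$ times a sum of $p$ independent draws from $\{\pm\xi^\mu\}$. This vector has $\langle|\hat\lambda|^2\rangle\le2$. Hence $g^\top\lambda$ is at most $\sqrt2$ times the largest value of $g^\top\hat\lambda/|\hat\lambda|$ over all nonzero sums of this kind. There are at most $\binom{2P+p}{p}$ of them, so

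$$
w\le2\Big(\ln\binom{2P+p}{p}\Big)^{1/2}.
$$

For small $\delta$ this is at most $\sqrt m/10$.

Now write $W=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ with a standard Gaussian $N\times m$ matrix $\Gamma$. Symmetrization and contraction give the first bound below, and Chevet's inequality gives the second:

$$
\Big\langle\sup_\Lambda\big(m\sqrt{2/\pi}-\|\Gamma^\top\lambda\|_1\big)\Big\rangle\le2\sqrt m\,w,\qquad\Big\langle\sup_\Lambda|\Gamma^\top\lambda|\Big\rangle\le\sqrt m+w .
$$

The two suprema are Lipschitz in $\Gamma$ with constants $\sqrt m$ and $1$. So w.h.p. $\|\Gamma^\top\lambda\|_1\ge m/2$ and $|\Gamma^\top\lambda|\le2\sqrt m$ on all of $\Lambda$.

W.h.p. the singular values of $\Gamma/\sqrt N$ lie within $2\ell^{-1/2}$ of $1$. Then $(\Gamma^\top\Gamma/N)^{-1/2}$ is within $3\ell^{-1/2}$ of the identity in operator norm. Therefore, for large $\ell$,

$$
\sqrt N\,\|W^\top\lambda\|_1\ge m\big(\tfrac12-6\ell^{-1/2}\big)\ge m/4 .
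$$

This proves the claim if $\delta\le1/(4\ell)$. The objective on the left of (7) is convex and 1-Lipschitz. So subgradient descent finds, in polynomial time, a $y$ with value at most $2\theta/3$.

**Rounding.** The partial colouring theorem of Lovett and Meka [25] states the following. Let $b^1,\dots,b^P\in\mathbb R^k$ and $y\in[-1,1]^k$, and suppose $Pe^{-c^2/16}\le k/16$. An algorithm running in time polynomial in $P,k,1/\eta$ finds, with probability at least $0.1$, a point $y'\in[-1,1]^k$ such that $|(y'-y)^\top b^\mu|\le c|b^\mu|$ for all $\mu$, and $|y'_i|\ge1-\eta$ for at least half of the indices. Success can be checked, so repetition makes failure negligible.

We take $\eta=1/N$ and apply this repeatedly to the $k$ coordinates which are not yet within $\eta$ of $\pm1$. The $b^\mu$ are the restrictions of $W^\top\xi^\mu$ to these coordinates, and $c=4\sqrt{\ln(16P/k)}$.

Each $W^\top\xi^\mu$ consists of $m$ coordinates of a uniform unit vector. There are at most $(eP/k)^{2k}$ choices of an index $\mu$ and a set of $k$ coordinates. By a union bound, w.h.p. all these restrictions, for all $k$, have length at most $C\sqrt{k\ln(eP/k)/N}$, with $C$ absolute.

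So one application changes each field by at most $4C\sqrt{k/N}\,\ln(16P/k)$. Since $k$ is at least halved each time, the total change is at most $C'\ell^{-1/2}\ln(16\alpha\ell)$. For large $\ell$ this is below $\theta/4$. We stop when $k\le\ln N$ and round all coordinates to the nearest sign, which costs a further $o(1)$. $\square$

## 2.4 Assembling the table

We now prove Theorem 2. By adding vectors we may assume $\alpha\ge1$ and $P=\lfloor\alpha N\rfloor$. Apply Lemma 5 with $\theta=\varepsilon/2$, choosing $\ell$ so large that also $1/\ell\le\varepsilon/3$ and $\sqrt{K/\ell}\le\varepsilon/2$. We may assume $\delta\le\varepsilon/2$. Put

$$
r_1=(R-\varepsilon)K\ln2,\qquad r=(R-\varepsilon/3)K\ln2,\qquad r_0=(r_1+r)/2 .
$$

Take $\mathcal C_1$ from Lemma 3 with accuracy $\delta/3$, and define

$$
\mathcal C=\big(\mathcal C_1+\{-1,1\}^{d_1\times K}\big)\times\mathcal C_1^{\,\ell-1},\qquad d=\ell d_1 .
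$$

This table has rate $R$ and does not depend on $A$.

For a general $A$ use the loss $U(x)=(3r_0/\delta)\sqrt N\,\operatorname{dist}(x,A)$. For a convex $A$ use $U(x)=(9r_0/\delta^2)\operatorname{dist}(x,A)^2$. The latter is convex, and its gradient is Lipschitz and is obtained from one projection. In both cases $\langle e^{-U(B_1)}\rangle\ge\gamma(A)\ge e^{-r_1N}$.

Lemma 4 gives a control with $\operatorname{dist}(X,A)\le\delta\sqrt N/3$ w.h.p. Lemma 3 then gives $c\in\mathcal C_1^{N/d_1}$ with $\operatorname{dist}(Oc,A)\le2\delta\sqrt N/3$.

Let $x\in A$ be a point nearest to $Oc$, and let $x'$ be within $1/N$ of $x$. Let $W$ consist of the columns of $O$ which belong to the first $d_1$ rows of each block. Apply Lemma 5 to each column of $x'-Oc$. This is permitted although $c$ depends on $O$, because the lemma holds for all $\Delta$ at once.

With the resulting sign matrix $\sigma$, the matrix $J=Oc+W\sigma$ lies in $O\,\mathcal C^{N/d}$. Its fields differ from those of $x$ by at most $\theta+1/N\le\varepsilon$. Finally $|J-x|\le\delta\sqrt N+\sqrt{NK/\ell}\le\varepsilon\sqrt N$. $\square$

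# 3 Capacity with $R$ bits per weight

## 3.1 The exact threshold

We prove Theorem 1, absorbing the labels into the inputs.

For part (a), the distribution of $\mathbb D$ is rotation invariant. So we may replace $\mathbb L_N$ by $O\mathbb L_N$ and average over $O$ first. The probability of storing $\mathbb D$ is then at most

$$
\big\langle\min\{1,\,2^{RN}V_\kappa(\mathbb D)\}\big\rangle .
$$

By discarding patterns we may assume $\alpha_R<\alpha<\alpha_G$. The bound then tends to zero by (1).

For part (b), use continuity to choose $\kappa_1>\kappa_2>\kappa$ and $R_1<R$ such that $\alpha<\alpha_G(\kappa_1)$ and $s(\alpha,\kappa_1)>-R_1\ln2$. Consider the convex set

$$
A=\big\{x:\ |x|\le\sqrt N,\quad x^\top\xi^\mu\ge\kappa_2\sqrt N\ \text{ for all }\mu\big\}.
$$

The length of a Gaussian vector is independent of its direction. It lies between $(\kappa_2/\kappa_1)\sqrt N$ and $\sqrt N$ with probability tending to $1/2$. So w.h.p.

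$$
\gamma(A)\ge V_{\kappa_1}(\mathbb D)/3\ge2^{-R_1N}.
$$

Also $|\xi^\mu|\le2\sqrt N$ for all $\mu$, w.h.p.

Choose $\varepsilon\le R-R_1$ so small that $\kappa_2-2\varepsilon>\kappa(1+\varepsilon)$. Apply Theorem 2(b) with $K=1$ and the directions $\xi^\mu/|\xi^\mu|$. Since $A$ is bounded and has volume at least $2^{-RN}$, the ellipsoid method computes the approximate projections in polynomial time. We obtain $J\in O\,\mathcal C^{N/d}$ with

$$
J^\top\xi^\mu\ge(\kappa_2-2\varepsilon)\sqrt N>\kappa(1+\varepsilon)\sqrt N\ge\kappa|J|\qquad\text{for all }\mu .
$$

It remains to remove the rotation. The learner draws $O$ itself and runs this procedure on the patterns $O\xi^\mu$, which are Gaussian and independent of $O$. If the result is $J$, then $O^\top J\in\mathcal C^{N/d}$ stores the original patterns. $\square$

## 3.2 Equidistant weight values

In [1] the bound was expected to become tight for $L$ equidistant weight values as $L\to\infty$. If tightness is measured by the distance from the continuous capacity $2$, the symmetric grid does not achieve it.

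**Proposition 6.** *Let $\kappa=0$. There are constants $c,C>0$ such that for all large $L$*

$$
\alpha_{\log_2L}(0)\ge2-C/L .
$$

*But for $\alpha>2-c\sqrt{\ln L}/L$, w.h.p. no vector with components in $\{-\frac{L-1}2,-\frac{L-3}2,\dots,\frac{L-1}2\}$ stores $\mathbb D$.*

*Proof.* The appendix shows that $s(\alpha,0)=\ln(2-\alpha)+O(1)$. So $2-\alpha_R(0)$ lies between two positive multiples of $2^{-R}$, which gives the first claim.

By comparison of volumes, at most $(C_1L/\sqrt{\ln L})^N$ grid vectors satisfy $|J|^2\le NL^2/\ln L$. By Theorem 1(a), they all fail beyond the load $2-c\sqrt{\ln L}/L$.

For each remaining vector, $x=\sqrt NJ/|J|$ has components bounded by $a=\frac12\sqrt{\ln L}$. Hence for a standard Gaussian $g$,

$$
2g_ix_i\le g_i^2+x_i^2-(|g_i|-a)_+^2 .
$$

So the directions $J/|J|$ of these vectors have Gaussian width $w\le(1-\eta/2)\sqrt N$, where

$$
\eta=\langle(|z|-a)_+^2\rangle\ge2H(a+1)=L^{-1/8-o(1)} .
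$$

Let $G$ be the matrix with rows $\tau^\mu\xi^\mu$. Gordon's comparison inequality [26] shows that, over any set of unit vectors $J$ of width $w$, the minimum of $|(GJ)_-|$ has mean at least $(1-o(1))\sqrt{P/2}-w$. This minimum is 1-Lipschitz in $G$. So the remaining vectors all fail w.h.p. once $\alpha>2-\eta$. For large $L$ we have $\eta>c\sqrt{\ln L}/L$. $\square$

Together with Theorem 1(b), this shows that a table with $\log_2L-\frac12\log_2\ln L+O(1)$ bits per weight stores more patterns in polynomial time than the grid does by exhaustive search.

# 4 Networks with a hidden layer

Consider a fully connected network

$$
\sigma_J(\xi)=f(\operatorname{sgn}J_1^\top\xi,\dots,\operatorname{sgn}J_K^\top\xi)
$$

with a fixed Boolean function $f$. The majority function gives the committee machine. For a finite set $\mathbb L\subset\mathbb R^{N\times K}$, let $\epsilon_{\mathbb D}(\mathbb L)$ be the smallest fraction of misclassified patterns over $J\in\mathbb L$. Although the version space is no longer convex, tables remain optimal, and we can show this without evaluating its volume.

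**Theorem 7.** *Fix $K$ and $R,\alpha,\varepsilon>0$. There is a table $\mathcal C\subset\mathbb Q^{d\times K}$ of rate $R+\varepsilon$ with the following property. Take any $f$, any number $\epsilon_0$, and any fixed sets $\mathbb L_N$ of at most $2^{RNK}$ matrices with nonzero columns. If $\epsilon_{\mathbb D}(\mathbb L_N)\le\epsilon_0$ w.h.p., then $\epsilon_{\mathbb D}(\mathcal C^{N/d})\le\epsilon_0+\varepsilon$ w.h.p.*

*Proof.* Normalize all columns in $\mathbb L_N$ to length $\sqrt N$. Call a pattern *marginal* for $J$ if $|J_k^\top\xi^\mu|\le\eta\sqrt N$ for some $k$. A given $J\in\mathbb L_N$ has more than $\varepsilon P/2$ marginal patterns with probability at most $2^P(K\eta)^{\varepsilon P/2}$. Fix $\eta$ so small that $2^{RNK}$ times this bound tends to zero.

Let $A$ be the set of all matrices with training error at most $\epsilon_0$ and at most $\varepsilon P/2$ marginal patterns. Then $\mathbb L_N$ meets $A$ w.h.p. By rotation invariance, w.h.p. $\mathbb D$ is such that $O\mathbb L_N$ meets $A$ with probability at least $1/2$ over $O$. For such a $\mathbb D$, some $J^0\in\mathbb L_N$ satisfies

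$$
\Pr\nolimits_O(OJ^0\in A)\ge2^{-RNK-1}.\tag{8}
$$

Let $\delta>0$ be small. Let $\mathcal S$ be a finite, rational, $\delta$-dense subset of the $K\times K$ matrices of norm at most $\sqrt K$. Choose $S\in\mathcal S$ within $\delta$ of $S_0=(J^{0\top}J^0/N)^{1/2}$.

For a standard Gaussian $N\times K$ matrix $x$, the frame $F=x(x^\top x)^{-1/2}$ is uniform and independent of $x^\top x$. So $\sqrt NFS_0$ has the law of $OJ^0$. Further, $|xS-\sqrt NFS_0|\le2\delta\sqrt N$ whenever $x^\top x/N$ is close enough to the identity, which holds w.h.p. Hence, by (8), the closed set

$$
A'=\{x:\operatorname{dist}(xS,A)\le2\delta\sqrt N\}
$$

has $\gamma(A')\ge2^{-RNK-2}$.

Let $\mathcal C'$, of block length $d'$, be the table of Theorem 2 for the rate $R+\varepsilon/2$ and the accuracy $\min(\delta,\varepsilon/4)$. W.h.p. over $O$ there is a $c\in(\mathcal C')^{N/d'}$ for which $J=OcS$ lies within $(3+\sqrt K)\delta\sqrt N$ of some $J^*\in A$.

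W.h.p. the pattern matrix has operator norm at most $(2+\sqrt\alpha)\sqrt N$. Therefore

$$
\sum_\mu|(J-J^*)^\top\xi^\mu|^2\le C(K,\alpha)\,\delta^2N^2 .
$$

A pattern which is not marginal for $J^*$, and on which some hidden unit changes sign, contributes more than $\eta^2N$ to this sum. For small $\delta$ there are at most $\varepsilon P/2$ such patterns. So $J$ has training error at most $\epsilon_0+\varepsilon$.

Finally take $\mathcal C=\bigcup_{S\in\mathcal S}(\mathcal C')^jS$, which has rate $R+\varepsilon$ for large $j$. Rotation invariance of $\mathbb D$ removes $O$. $\square$

# 5 Beyond large blocks?

The tables constructed here are finite but very large. Much of their size comes from the last step in the proof of Lemma 3. If each block may carry its own random dictionary, that step is unnecessary, and at fixed rates the lemma needs only $d_0=O(\delta^{-4})$. I do not know the smallest block length at which an efficient algorithm with one bit per weight exceeds $0.833$. The results also say nothing new about algorithms for $d=1$.

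For multilayer networks the missing ingredient is a computable control, since Lemma 3 makes no use of convexity. Any efficient control of energy $r_0N$ which steers continuous weights into the version space yields nearby discrete weights, described by little more than $r_0N/\ln2$ bits.

# Appendix: The Gardner entropy

Uniformly in $x\in\mathbb R$,

$$
\ln H(x)=-\tfrac12x_+^2-\ln(1+x_+)+O(1).\tag{9}
$$

For $\kappa\ge0$ the average $\psi(q)=\langle(\kappa+\sqrt q\,z)_+^2\rangle$ lies between $q/\alpha_G$ and $1/\alpha_G$. By (9), the bracket in (1) equals

$$
\frac{q-\alpha\psi(q)}{2(1-q)}+O\big(1+|\ln(1-q)|\big).
$$

So it tends to $+\infty$ as $q\to1$, locally uniformly on $\{\alpha<\alpha_G(\kappa)\}$. Hence the minimum is attained and $s$ is continuous.

Clearly $s(0,\kappa)=0$, and $s$ decreases strictly in $\alpha$ because $\ln H<0$. The choice $q=\alpha/\alpha_G$ gives $s\le\frac12\ln(1-\alpha/\alpha_G)+O(1)$, which diverges at $\alpha_G$.

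For $\kappa=0$ put $t=q/(1-q)$. By (9) the bracket is

$$
\frac{2-\alpha}4\,t-\frac{2+\alpha}4\ln(1+t)+O(1),
$$

uniformly in $t\ge0$ and $0\le\alpha<2$. Minimizing over $t$ gives $s(\alpha,0)=\ln(2-\alpha)+O(1)$.

# Bibliography

[1] R. Urbanczik. *Statistical Physics of Feedforward Neural Networks.* Habilitation thesis, Würzburg; arXiv, January 2002.

[2] E. Gardner. The space of interactions in neural network models. *J. Phys. A* 21 (1988).

[3] M. Shcherbina and B. Tirozzi. Rigorous solution of the Gardner problem. *Comm. Math. Phys.* 234 (2003).

[4] M. Talagrand. *Mean Field Models for Spin Glasses*, Vol. II. Springer, 2011.

[5] W. Krauth and M. Mézard. Storage capacity of memory networks with binary couplings. *J. Physique* 50 (1989).

[6] D. J. Altschuler and K. Tikhomirov. A note on the capacity of the binary perceptron. Preprint, 2024.

[7] J. Ding and N. Sun. Capacity lower bound for the Ising perceptron. *STOC*, 2019.

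[8] B. Huang. Capacity threshold for the Ising perceptron. *FOCS*, 2024.

[9] Y. Shmalo. The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions. arXiv:2607.11010.

[10] J. H. Kim and J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. System Sci.* 56 (1998).

[11] S. Li, T. Schramm and K. Zhou. Discrepancy algorithms for the binary perceptron. *STOC*, 2025.

[12] A. Braunstein and R. Zecchina. Learning by message passing in networks of discrete synapses. *Phys. Rev. Lett.* 96 (2006).

[13] The regular algorithmic capacity of the binary perceptron. arXiv:2612.20896.

[14] R. Venkataramanan, T. Sarkar and S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inform. Theory* 60 (2014).

[15] M. Havasi, R. Peharz and J. M. Hernández-Lobato. Minimal random code learning. *ICLR*, 2019.

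[16] G. Flamich, M. Havasi and J. M. Hernández-Lobato. Compressing images by encoding their latent representations with relative entropy coding. *NeurIPS*, 2020.

[17] L. Theis, T. Salimans, M. D. Hoffman and F. Mentzer. Lossy compression with Gaussian diffusion. Preprint, 2022.

[18] G. Ohayon, H. Manor, T. Michaeli and M. Elad. Compressed image generation with denoising diffusion codebook models. *ICML*, 2025.

[19] A. Tseng et al. QuIP#: even better LLM quantization with Hadamard incoherence and lattice codebooks. *ICML*, 2024.

[20] V. Egiazarian et al. Extreme compression of large language models via additive quantization. *ICML*, 2024.

[21] A. Harbuzova, O. Ordentlich and Y. Polyanskiy. Price of universality in vector quantization is at most 0.11 bit. Preprint, 2026.

[22] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49 (2013).

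[23] A. S. Dalalyan. Further and stronger analogy between sampling and optimization: Langevin Monte Carlo and gradient descent. *COLT*, 2017.

[24] P. C. Bellec. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli* 25 (2019).

[25] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44 (2015).

[26] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, Springer, 1988.
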